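# Momentum Centering and Escape from Local Minima: A Square-Root Law for Non-degenerate Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the centered optimizers ACProp and AdaBelief stay near a stable point of their mean drift. The setting is a fixed finite sum, i.i.d. sampling and a small constant learning rate $\alpha$. We assume $\epsilon=o(\sqrt\alpha)$, $\beta_1^2<\beta_2$, sampling probabilities below $\beta_2$, and non-degenerate sample losses on the region to be left. In every dimension the escape time is $\exp(\Theta(\alpha^{-1/2}))$, whereas SGD and the uncentered AdaShift need $\exp(\Theta(\alpha^{-1}))$ steps to leave a local minimum. Under additional sign and spanning conditions, and for regions with a single equilibrium, we find the exact constant in the exponent. It is the value of a control problem whose velocities are matrix scalings of the sample Hessians. In one dimension, for ACProp with $\alpha\ll\epsilon\ll\sqrt\alpha$ and finitely many degenerate points, we find the long-run distribution to exponential order. Its energy is an integral of the square root of sample curvature divided by sample slope. As a result, ACProp can prefer a minimum that is both shallower and narrower than its competitor.

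## 1 Introduction

Adaptive optimizers can be sorted by two design choices [1]. The denominator is *centered* if it averages $(g_t-m_t)^2$ instead of $g_t^2$, and *asynchronous* if it omits the current gradient. AdaBelief [2] is centered, AdaShift [3] is asynchronous, and ACProp [1] is both. Zhuang et al. [1] observe that centering changes the quality of the solutions found in training. Their stochastic non-convex analysis, however, gives both asynchronous methods the same convergence rate and separates them only by a constant.

A rate of convergence to stationarity does not say which minimum an optimizer keeps. That is decided by rare escapes. For SGD these follow the Arrhenius law: the logarithm of the escape time has order $1/\alpha$ [4, 5]. We show that, on non-degenerate finite sums, centering changes this power of $\alpha$ (Table 1).

**Table 1.** Logarithm of the escape time under the assumptions of Theorem 3.1.

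| Optimizer | Denominator | $\log\tau$ |
|---|---|---|
| SGD | none | $\Theta(\alpha^{-1})$ |
| AdaShift | async, uncentered | $\Theta(\alpha^{-1})$ |
| AdaBelief, $\epsilon=o(\sqrt\alpha)$ | sync, centered | $\Theta(\alpha^{-1/2})$ |
| ACProp, $\epsilon=o(\sqrt\alpha)$ | async, centered | $\Theta(\alpha^{-1/2})$ |

The starting point is a remark in [1]: the centered second momentum measures both the gradient noise and the change of the gradient along the path. When one sample is drawn many times in a row, the first part disappears and only curvature limits the step. Such runs are rare, but they dominate the escape. Our contributions, all under the standing assumptions of Section 2, are as follows.

- **Escape time.** In any dimension, on regions where the sample losses are non-degenerate, we prove the matching upper and lower bounds of Table 1.
- **Exact exponent.** Under a sign condition on the sample Hessians and a spanning condition, and on regions with one equilibrium, we compute $\lim\sqrt\alpha\log\tau$ for both centered optimizers. Generalized linear and separable losses satisfy the sign condition.
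- **Selection of minima.** In one dimension, for ACProp with $\alpha\ll\epsilon\ll\sqrt\alpha$ and finitely many degenerate points, we give an explicit energy for the long-run distribution over several wells.

## 2 Overview of algorithms

### 2.1 Notations

- $f=\sum_{i=1}^n p_if_i$ is the objective on $\mathbb R^d$. Here $n\ge2$, $p_i>0$, $\sum_i p_i=1$, and each $f_i$ is $C^3$ with bounded gradient. A "sample" $f_i$ may be a mini-batch.
- $i_1,i_2,\dots$ are i.i.d. with law $(p_i)$, and $q_i=\log(1/p_i)$.
- $g_t=\nabla f_{i_t}(x_{t-1})$ is the observed gradient, and $\Delta_t=x_t-x_{t-1}$ is the step.
- $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, with $m_0=0$, and $e_t=g_t-m_t$.
- $s_t=\beta_2s_{t-1}+(1-\beta_2)e_t^2$, with a fixed $s_0>0$, and $h_t=\sqrt{s_t}+\epsilon$.

Operations on vectors are element-wise. The constants $c,C>0$ do not depend on $\alpha$, and limits are taken as $\alpha\to0$.

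### 2.2 Algorithms

As in the rate analysis of [1], we put $\epsilon$ outside the square root and omit projection and bias correction.

**ACProp (Async-Center).** $\Delta_t=-\alpha g_t/h_{t-1}$.

**AdaBelief (Sync-Center).** $\Delta_t=-\alpha m_t/h_t$.

**AdaShift (Async-Uncenter).** With delay one, this is ACProp with $g_t$ in place of $e_t$ in the recursion for $s_t$.

**Standing assumptions.** The problem and $\beta_1,\beta_2\in(0,1)$ are fixed. Unless stated otherwise,
$$\beta_1^2<\beta_2,\qquad p:=\max_ip_i<\beta_2,\qquad 0\le\epsilon=o(\sqrt\alpha).$$
The first two conditions hold for the defaults $(0.9,0.999)$ with uniform sampling.

**Mean drift.** Freeze the parameter at $x$, set $\epsilon=0$, and let $b(x)$ be the stationary mean of $\Delta_t/\alpha$. It is finite and Lipschitz on the regular sets defined below (Lemma B.1). We call $x^*$ *stable on* a neighborhood $\mathcal N$ if some $C^2$ function $\Psi$ has a strict local minimum at $x^*$ and satisfies $\langle\nabla\Psi,b\rangle<0$ on $\mathcal N\setminus\{x^*\}$.

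For ACProp, asynchrony gives $b=-\mathbb E[s^{-1/2}]\,\nabla f$. Hence $\Psi=f$ works whenever $x^*$ is a local minimizer and the only critical point in $\mathcal N$. The drift of AdaBelief may be biased, so for that method stability is an assumption on $b$.

## 3 Analysis on escape time

### 3.1 Center vs Uncenter

A compact set is **regular** if the following hold at each of its points, for all coordinates $j$ and samples $i\ne i'$:

- **(R1)** $\partial_jf_i\ne0$.
- **(R2)** $\partial_jf_i\ne\partial_jf_{i'}$.
- **(R3)** If $w\ne0$ and $w_l\,\partial_lf_i\ge0$ for all $l$, then $w_l(\nabla^2f_i\,w)_l\ne0$ for some $l$.

Condition (R3) holds if all principal minors of $\nabla^2f_i$ are non-zero. Thus finitely many non-vanishing conditions at a minimizer make a ball around it regular.

Regular sets can also contain many wells. On a given ball, any $C^3$ function $f$ is the mean of the two losses $f\pm(\langle z,x\rangle+M\|x\|^2/2)$. The ball is regular for them if $M$, and then the entries of $z$, are large.

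Let $D$ be bounded, convex and open, with regular closure. Start at $x_0=x^*\in D$ and set $\tau=\min\{t:x_t\notin D\}$.

**Theorem 3.1 (square-root law).**

1. For ACProp and AdaBelief, if $x^*$ is stable on some neighborhood, then
$$\mathbb P\big(e^{c/\sqrt\alpha}\le\tau\le e^{C/\sqrt\alpha}\big)\to1.$$
2. For SGD, for AdaShift, and for ACProp with a fixed $\epsilon>0$, if $x^*$ is a local minimizer and an isolated critical point of $f$, then
$$\mathbb P\big(e^{c/\alpha}\le\tau\le e^{C/\alpha}\big)\to1.$$

The proof is in Appendix C, and the intuition is as follows. While one sample repeats, a step of length $v$ changes the gradient by order $v$. The centered denominator then has order $v$, so $v\asymp\alpha/v$. A run therefore moves at speed $\sqrt\alpha$ and covers a fixed distance with probability $e^{-\Theta(\alpha^{-1/2})}$. An uncentered denominator stays of order one during the same run. The harder part is to show that no other sequence of samples is cheaper.

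### 3.2 The exact exponent

Call the losses **coherent** at $x$ if, for all $i$ and $j$, we have $\partial_{jj}f_i\ne0$ and the numbers $\partial_{jl}f_i\,\partial_lf_i$, $l=1,\dots,d$, are all non-negative or all non-positive. Together with (R1), this implies (R3).

Let $|\nabla^2f_i|$ be the matrix of absolute values of the entries, and put $\mu=(1-\beta_1)/\beta_1$. The equations
$$u_j\,\big(|\nabla^2f_i(x)|\,u\big)_j=\mu\,|\partial_jf_i(x)|,\qquad j=1,\dots,d,\tag{1}$$
have a unique positive solution $u$ (Appendix A). Define the **run velocity**
$$v_i(x)=-\operatorname{sign}(\nabla f_i(x))\,u .$$

Separable losses with non-zero second derivatives are coherent. So are the losses $f_i(x)=\varphi_i(\langle a_i,x\rangle)$ when $\varphi_i''\neq0$ and $a_i$ has no zero entry. For these,
$$v_i=-\operatorname{sign}(\varphi_i'a_i)\sqrt{\frac{\mu\,|\varphi_i'|}{|\varphi_i''|\,\|a_i\|_1}} .$$

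Consider paths $\gamma:[0,1]\to\overline D$ driven by bounded measurable controls $\theta_0,\dots,\theta_n\ge0$, and set
$$V(D)=\inf\Big\{\int_0^1\sum_{i=1}^nq_i\theta_i\,dt\ :\ \dot\gamma=\theta_0b(\gamma)+\sum_{i=1}^n\theta_iv_i(\gamma),\ \gamma(0)=x^*,\ \gamma(1)\in\partial D\Big\}.$$
Following the mean drift is free. Following $v_i$ costs $q_i$ per unit time.

**Theorem 3.2 (exact exponent).** In the setting of Section 3.1, assume that:

- the losses are coherent on a neighborhood of $\overline D$;
- $v_1(x),\dots,v_n(x)$ positively span $\mathbb R^d$ at every $x\in\overline D$;
- $x^*$ is stable on $\overline D$.

Then, for ACProp and for AdaBelief,
$$\sqrt\alpha\,\log\tau\to V(D)\quad\text{in probability}.$$

**Remark.** The run velocities are the same for the two algorithms and do not involve $\beta_2$. Both $\beta_2$ and the choice between sync and async affect the exponent only through the drift $b$.

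## 4 Analysis on the long-run distribution

In one dimension we can cross degenerate points and compare several wells. The costs per unit length of moving right and left are
$$r_+(x)=\min_{i:\,f_i'(x)<0}q_i\sqrt{\frac{|f_i''(x)|}{\mu|f_i'(x)|}},\qquad r_-(x)=\min_{i:\,f_i'(x)>0}q_i\sqrt{\frac{|f_i''(x)|}{\mu|f_i'(x)|}} .$$
Define the energy $U$, up to an additive constant, by
$$U'=r_+\mathbf 1_{\{f'>0\}}-r_-\mathbf 1_{\{f'<0\}} .$$

**Theorem 4.1 (selection of minima).** Run ACProp with $d=1$, $\alpha/\epsilon\to0$ and $\epsilon/\sqrt\alpha\to0$. Let $I\ni x_0$ be a compact interval, and assume that:

- for some $c>0$, $f'\le-c$ to the left of $I$ and $f'\ge c$ to its right;
- at each point of $I$, some $f_i'$ is positive and some $f_i'$ is negative;
- the functions $f'$, $f_i'$, $f_i''$ and $f_i'-f_{i'}'$ ($i\ne i'$) have finitely many zeros in $I$.

Normalize $\min_IU=0$, and let $T\ge\exp\big((2\max_IU+2)/\sqrt\alpha\big)$. Then, for every non-empty open interval $J\subset I$,
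$$\sqrt\alpha\,\log\Big(\frac1T\sum_{t<T}\mathbb P(x_t\in J)\Big)\to-\inf_JU .$$
The expected fraction of time spent outside any neighborhood of $\arg\min_IU$ tends to zero.

**Example.** Take the two equally likely losses $f(x)\pm Zx$, with $Z>\sup|f'|$ and $\beta_2>1/2$. Then
$$U'=\operatorname{sign}(f')\,\log2\,\sqrt{\frac{|f''|}{\mu(Z-|f'|)}} .$$
Suppose that $f$ has two wells. On the wall from the first minimum to the barrier, let $f'$ be nearly constant except on two short end pieces. By Cauchy–Schwarz, $\int\sqrt{|f''|}$ over this wall can be made arbitrarily small while its height and length stay fixed.

Keep the second wall fixed, lower and shorter than the first. ACProp then concentrates in the second well, although that well has higher loss and lies closer to the barrier. A straight wall is almost no obstacle to ACProp, however high it is.

**Remark.** The condition $\alpha\ll\epsilon$ is used only to keep steps small near degenerate points. It fails for the very small values of $\epsilon$ tabulated in the appendix of [1]. Theorems 3.1 and 3.2 do not need it and allow $\epsilon=0$.

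## 5 Related Works

The closest results are the large deviation analyses of constant-step SGD by Azizian et al. [5, 6], which build on Freidlin–Wentzell theory [4]. They describe the long-run distribution and the global convergence time on the scale $1/\alpha$. Escape of Adam has been studied through diffusion models [7] and Lévy models [8]. Wang et al. [9] obtain selection by width for clipped SGD with heavy-tailed noise. Here the gradients are bounded and the analysis concerns the discrete algorithm itself. To our knowledge, the scale $\alpha^{-1/2}$ and the energy $U$ are new.

The idea that centering gives large steps where curvature is small comes from AdaBelief [2]. Patitucci and Mokhtari [10] prove an advantage of variance normalization when the noise is small. Asynchronous updates are analyzed in [1, 3, 11], and the mean drift of Adam and its bias in [12, 13].

Our proofs use three classical tools: symmetric matrix scaling [14], Poisson-equation correctors [15], and subsolutions for rare-event bounds [16].

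## 6 Conclusion

On non-degenerate finite sums with $\epsilon=o(\sqrt\alpha)$, centering replaces the Arrhenius scale $1/\alpha$ by $1/\sqrt\alpha$. In the cases where we compute the barrier, it is built from the curvature and slope of individual samples.

The results are asymptotic for a fixed data set sampled with replacement, and they make no claim about generalization. Two questions remain open: the exact exponent for incoherent Hessians, and the effect of degenerate hypersurfaces when $d>1$.

## Appendix A. Analysis on runs

Throughout the appendix, $\alpha$ is sufficiently small, and $\mathcal F_t$ is generated by $i_1,\dots,i_t$. Write $\beta=\beta_2$ and $L=\log(1/\alpha)$. Put $k_*=L/\log(1/\beta)$, so that $\beta^{k_*/2}=\sqrt\alpha$. A *run* is a maximal block of equal sample indices. The *age* $k_t$ is the length of the current run at time $t$, with $k_0=0$.

The variables $g_t,m_t,s_t$ are bounded, and $|e_t|\le Ch_t$. The recursions give, for $t\ge2$,
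$$e_t=\beta_1(e_{t-1}+g_t-g_{t-1}),\qquad h_t\ge\sqrt\beta\,h_{t-1},\qquad|g_t-g_{t-1}|\le Ch_t.\tag{2}$$
Let $\iota=1$ for ACProp and $\iota=0$ for AdaBelief. Since $m_t=g_t-e_t$, in both cases
$$\Delta_t=w_t+O(\alpha),\qquad w_t:=-\alpha g_t/h_{t-\iota}.\tag{3}$$

Fix a regular compact set $\mathcal K$ and a sufficiently small constant $\delta_0$. Call time $t$ *settled* if the iterates $x_r$ with $\max(0,t-L^2)\le r\le t$ lie in $\mathcal K$, and consecutive ones are within $\delta_0$ of each other.

**Lemma A.1 (speed limit).** At a settled time $t$, every coordinate satisfies
$$c(\sqrt\alpha+\beta^{k_t/2})\le h_{t,j}\le C(\sqrt\alpha+\beta^{k_t/2}).$$
Consequently $\|\Delta_{t+1}\|\le C\alpha/(\sqrt\alpha+\beta^{k_t/2})\le C\sqrt\alpha$, and times remain settled until the path leaves $\mathcal K$.

*Proof.* When the sample changes at time $r$, (R2) and the smallness of $\delta_0$ give $|g_r-g_{r-1}|\ge c$ in every coordinate. So $h_r\ge c$ by (2). The same bound holds at the start because $s_0>0$.

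We next show that $h_{t,j}\ge\theta\sqrt\alpha$ for a small constant $\theta$. Suppose not. The constants in this argument do not depend on $\theta$. By (2), $t>2d+3$ and $h_{r,j}\le C\theta\sqrt\alpha$ for $t-2d-2\le r\le t$. These steps therefore use a single sample $i$.

Take $r\in\{t-1,t-3,\dots,t-1-2d\}$. By (R1), $\|w_r\|\ge c\sqrt\alpha/\theta$. With $H=\nabla^2f_i(x_{r-1})$, Taylor's formula gives
$$g_{r+1}-g_r=Hw_r+O(\alpha+\|w_r\|^2).$$
By (R3), applied to $-w_r$, and compactness, some coordinate $l$ has both $|w_{r,l}|\ge c\|w_r\|$ and $|(Hw_r)_l|\ge c\|w_r\|$. Since $\|w_r\|\le\delta_0+O(\alpha)$, equations (3) and (2) give
$$h_{r-\iota,l}\le C\theta\sqrt\alpha,\qquad h_{r+1,l}\ge c\sqrt\alpha/\theta .$$
By (2), the second bound persists until time $t$, with a smaller $c$. For small $\theta$, the same $l$ therefore cannot serve two values of $r$. There are $d+1$ values and only $d$ coordinates, a contradiction.

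This argument uses only the last $2d+4$ iterates. Thus the last $\lfloor L^2/2\rfloor$ steps all have length $O(\sqrt\alpha)$. If the current run began during these steps, then $h_t\ge c\beta^{k_t/2}$. Otherwise $\beta^{k_t/2}\le\sqrt\alpha$. This proves the lower bound.

For the upper bound, consider the part of the current run that lies within these steps. After $r$ of its steps, (2) gives $|e|\le C(\beta_1^r+\sqrt\alpha)$. Summing the recursion for $s$ and using $\beta_1^2<\beta$ gives $s_t\le C(\beta^{k_t}+\alpha)$. ∎

To solve (1), write $H=\nabla^2f_i(x)$ and $g=\nabla f_i(x)$, and minimize
$$\tfrac12\sum_{j,l}|H_{jl}|e^{y_j+y_l}-\mu\sum_j|g_j|y_j .$$
Since $H_{jj}\neq0$ and $g_j\ne0$, this function is coercive and has positive definite Hessian. Its critical-point equation is (1) with $u=e^y$. The solution is therefore unique, and $v_i$ is locally Lipschitz by the implicit function theorem.

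**Lemma A.2 (steady speed).** Suppose that the losses are coherent on $\mathcal K$. For each $\eta>0$ there is $K$ such that, at all settled times with $k_t\ge k_*+K$,
$$\|\Delta_t-\sqrt\alpha\,v_{i_t}(x_{t-1})\|\le\eta\sqrt\alpha .$$

*Proof.* Otherwise there are counterexamples with $\alpha\to0$ and $k_t-k_*\to\infty$. Pass to a subsequence along which the sample is a fixed $i$ and the position tends to some $x$. Shift the time $t$ to $0$.

By Lemma A.1, a further subsequence of $(e/\sqrt\alpha,\,s/\alpha,\,\Delta/\sqrt\alpha)$ converges at every non-positive time. The limit $(E,S,W)$ is bounded, $S$ is bounded away from zero, and
$$E_t=\sum_{r\ge1}\beta_1^rHW_{t-r},\qquad S_t=(1-\beta)\sum_{r\ge0}\beta^rE_{t-r}^2,\qquad W_t=-g/\sqrt{S_{t-\iota}} .$$
Put $R_t=u\sqrt{S_t}/|g|$ and $Q_t=u|E_t|/|g|$. By coherence, no cancellation occurs in the formula for $E_{t,j}$. Hence
$$Q_{t,j}=\sum_{r\ge1}\sum_l\frac{\beta_1^r\,u_j|H_{jl}|u_l}{|g_j|}\,\frac1{R_{t-r-\iota,l}},\qquad R_{t,j}^2=(1-\beta)\sum_{r\ge0}\beta^rQ_{t-r,j}^2 .$$
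Both right-hand sides are weighted averages; for the first, this is exactly (1). The weight of $(r,l)=(1,j)$ is positive.

Let $\Lambda=\sup_{t,j}\max(R_{t,j},1/R_{t,j})$. Then all $Q_{t,j}$ lie in $[1/\Lambda,\Lambda]$. Suppose that $\Lambda>1$. Taking a limit of time shifts, we may assume that $R_{0,j}$ equals $\Lambda$ or $1/\Lambda$ for some $j$.

If $R_{0,j}=\Lambda$, the second identity forces $Q_{t,j}=\Lambda$, and hence $R_{t,j}=\Lambda$, for all $t\le0$. But the first identity at $t=0$ forces $R_{-1-\iota,j}=1/\Lambda$. This is a contradiction, and the case $R_{0,j}=1/\Lambda$ is symmetric.

So $R\equiv1$ and $W_0=v_i(x)$, contrary to the choice of the counterexamples. ∎

Call a $C^2$ function $\Phi$ *admissible* on $\mathcal O\subset\mathcal K$ if there are $\eta,C>0$ with the following property. Any $k$ consecutive steps that continue a run of sample $i$, each taken from a point of $\mathcal O$ at a settled time, raise $\Phi$ by at most
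$$\sqrt\alpha\,\big((1-\eta)q_ik+C\big).\tag{4}$$
There are two sufficient conditions.

- **(a)** $\sup_{\mathcal K}\|\nabla\Phi\|$ is sufficiently small. This follows from Lemma A.1.
- **(b)** The losses are coherent on $\mathcal K$, and $\langle\nabla\Phi,v_i\rangle<q_i$ on $\overline{\mathcal O}$ for all $i$. Indeed, by Lemma A.1, the steps of age at most $k_*+K$ have total length $O(\sqrt\alpha)$. Lemma A.2 controls the others, except possibly a final step of length $O(\sqrt\alpha)$.

## Appendix B. Analysis on drift

Fix an integer $K$, and let $\omega_t$ list the last $K$ sample indices. Freeze the parameter at $x$ and run the moment recursions from zero on the samples in $\omega$, with $1/K$ in place of $\epsilon$. Let $N(x,\omega)$ be the final update divided by $\alpha$. For fixed $K$, this function is bounded and locally Lipschitz in $x$.

**Lemma B.1 (finite memory).** The drift $b$ is finite and Lipschitz on $\mathcal K$. For an i.i.d. list $\omega$, we have $\mathbb EN(x,\omega)=b(x)+O(1/K)$. At settled times $t\ge K$, for $\alpha$ small in terms of $K$,
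$$\|\Delta_{t+1}/\alpha-N(x_t,\omega_{t+1})\|\le(C/K)\,\beta^{-k_t}.\tag{5}$$
The constants in the last two bounds do not depend on $K$.

*Proof.* For a frozen parameter, the quantities $m$, $e$ and $\sqrt s$ are Lipschitz in $x$, uniformly in the sample sequence. For $\sqrt s$, this holds because it is a weighted $\ell^2$ norm of past values of $e$. By (R2), $s\ge c\beta^k$ at age $k$. The stationary age satisfies $\mathbb P(\text{age}\ge k)\le p^{k-1}$, so $\mathbb E\beta^{-\text{age}}<\infty$. This proves the first claim.

For (5), the actual and truncated values of $m$ and $\sqrt s$ differ by $O(\beta^{K/2}+K\sqrt\alpha)$. Thus the two numerators differ by $O(1/K)$, and so do the two denominators $h$ and $\tilde h$. Since $\tilde h\ge1/K$, we have $h\le C\tilde h$. Therefore
$$|1/h-1/\tilde h|\le C/(Kh^2),$$
and Lemma A.1 gives (5). Applying the same comparison to the stationary frozen process and taking expectations gives the remaining claim. ∎

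**Lemma B.2 (following the drift).** Fix $T_0$ and start at a settled time. Until $T_0/\alpha$ steps have passed or the path has left $\mathcal K$, the partial sums of $\Delta_t-\alpha b(x_{t-1})$ tend uniformly to zero in conditional probability. The convergence is uniform in the past. By Gronwall's inequality, the iterates follow $\dot x=b(x)$ as long as this trajectory stays in the interior of $\mathcal K$.

*Proof.* The first $K$ steps move $o(1)$. So do the steps up to the first change of sample, whose number is dominated by a geometric variable. After that change, the expected value of $\beta^{-k_t}$ is bounded. By (5), replacing $\Delta_t$ with $\alpha N(x_{t-1},\omega_t)$ has expected total error $O(T_0/K)+o(1)$.

Replacing $x_{t-1}$ with $x_{t-K}$, in both $N$ and $b$, costs $o(1)$. Given $\mathcal F_{t-K}$, the mean of $N(x_{t-K},\omega_t)$ is $b(x_{t-K})+O(1/K)$. Split the centered terms by the residue of $t$ modulo $K$. This gives $K$ martingales with $O(1/\alpha)$ increments of size $O(\alpha)$, and their maxima tend to zero by Doob's inequality. Let $\alpha\to0$ and then $K\to\infty$. ∎

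**Lemma B.3 (exponential bound).** Let $\Phi$ be admissible on $\mathcal O\subset\mathcal K$, and suppose that $\langle\nabla\Phi,b\rangle<0$ on $\overline{\mathcal O}$. Start in $\mathcal O$ at a settled stopping time $t_0$, and let $\sigma$ be the first subsequent exit from $\mathcal O$. Then, for every $z$,
$$\mathbb P\big(\sigma<\infty,\ \Phi(x_\sigma)-\Phi(x_{t_0})\ge z\ \big|\ \mathcal F_{t_0}\big)\le Ce^{-z/\sqrt\alpha}.$$

*Proof.* We construct a supermartingale in which the final part of a long run counts as a single step.

**Long runs.** From any time, a run of sample $i$ continues for $k$ more steps with probability $p_i^k=e^{-q_ik}$. Follow it until exit or until the first step with a different sample, including that step. By (4) and Lemma A.1, the increment of $\Phi$ satisfies
$$\mathbb E\,e^{\text{increment}/\sqrt\alpha}\le C\sum_{k\ge0}e^{-\eta q_ik}\le B_0\tag{6}$$
for a constant $B_0$. Put $B=2B_0$.

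**The corrector.** Choose $\gamma>0$ with $\langle\nabla\Phi,b\rangle\le-\gamma$ on $\overline{\mathcal O}$. Fix $\rho\in(p,\beta)$ and put $\zeta=\gamma\rho/8$. Let $P$ be the transition operator of the list $\omega_t$, and define
$$F(x,\cdot)=P\langle\nabla\Phi(x),N(x,\cdot)\rangle .$$
Let $\bar F(x)$ be the i.i.d. mean of $F$. Since $P^KF=\bar F$, the function $Y=\sum_{r<K}(P^rF-\bar F)$ satisfies
$$F+PY=Y+\bar F .$$
Also $\bar F\le-\gamma+C/K$ on $\mathcal O$, by Lemma B.1. Set
$$\Gamma_t=1+\sqrt\alpha\,Y(x_t,\omega_t)+\min\{\zeta\sqrt\alpha\,\rho^{-k_t},\,B\}.$$
For fixed $K$ and small $\alpha$, we have $1/2\le\Gamma_t\le B+2$. We may assume $t_0\ge K$, because $K$ steps change $\Phi/\sqrt\alpha$ by $O(1)$.

**Short runs.** Suppose that $\zeta\sqrt\alpha\rho^{-k}<B$, where $k=k_t$. Put $X=(\Phi(x_{t+1})-\Phi(x_t))/\sqrt\alpha$. Lemma A.1 gives
$$|X|\le C\sqrt\alpha\,\beta^{-k/2}=O(\alpha^{1/4}),\qquad X^2\le C\alpha\rho^{-k}.$$
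Taylor's formula and (5) then yield
$$\mathbb E[e^X\mid\mathcal F_t]\le1+\sqrt\alpha\,F(x_t,\omega_t)+(C/K+o(1))\sqrt\alpha\,\rho^{-k}.$$
The age increases by one with probability at most $p$, and otherwise resets to one. So $\mathbb E[\rho^{-k_{t+1}}\mid\mathcal F_t]\le(p/\rho)\rho^{-k}+1/\rho$. Combining these estimates with $e^X=1+o(1)$ and the identity for $Y$ gives
$$\begin{aligned}\mathbb E[e^X\Gamma_{t+1}\mid\mathcal F_t]-\Gamma_t\le{}&\sqrt\alpha\,\big[-\gamma+C/K+2\zeta/\rho+o(1)\big]\\&+\sqrt\alpha\,\rho^{-k}\big[C/K-\zeta(1-p/\rho)+o(1)\big].\end{aligned}$$
Both brackets are negative if $K$ is large and then $\alpha$ is small.

**Conclusion.** If instead $\zeta\sqrt\alpha\rho^{-k_t}\ge B$, then $\Gamma_t\ge B$. In this case, skip ahead to the stopping time used in (6). If that time is the exit time, redefine $\Gamma$ there to be $1$. Otherwise the age there is one, and $\Gamma\le2$. By (6) and $B=2B_0$, the expected value of $e^{\Phi/\sqrt\alpha}\Gamma$ does not increase over this skip.

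Thus $e^{\Phi(x_t)/\sqrt\alpha}\Gamma_t$, observed at the retained times and stopped at $\sigma$, is a non-negative supermartingale. The maximal inequality proves the lemma. ∎

## Appendix C. Proofs for escape times

Regularity is an open condition. We take $\mathcal K$ to be the closure of a slightly larger convex open set $D^+\supset\overline D$. By Lemma A.1, all times up to $\tau$ are settled.

### C.1 Proof of Theorem 3.1

**Part 1, upper bound.** Force a run of sample $1$. After $k_*+O(1)$ steps, Lemma A.1 gives $h\le C\sqrt\alpha$. By (3) and (R1), each coordinate then moves in a fixed direction, by at least $c\sqrt\alpha$ per step. The run therefore leaves $D$ within $C/\sqrt\alpha$ steps.

Each block of this length thus causes exit with conditional probability at least $p_1^{C/\sqrt\alpha}$. Repeating over successive blocks proves the bound.

**Part 1, lower bound.** Take a small open ball $D_0$ centered at $x^*$, with closure in $D$, on whose closure $x^*$ is stable and is the unique minimizer of $\Psi$. Choose $\varrho>0$ so that
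$$\min_{\partial D_0}\Psi>\max_{\overline B(x^*,2\varrho)}\Psi .$$
For small $\kappa>0$, the function $\Phi=\kappa\Psi$ is admissible on $\mathcal O=D_0\setminus B(x^*,\varrho)$ by condition (a).

To leave $D_0$, the path must cross $\mathcal O$ after its last visit to $B(x^*,\varrho)$. Apply Lemma B.3 and take a union bound over the starting time of this crossing. For every $M\ge1$,
$$\mathbb P(\tau\le M)\le CM\exp\Big(-\frac{\min_{\partial D_0}\Phi-\max_{\overline B(x^*,2\varrho)}\Phi-o(1)}{\sqrt\alpha}\Big).\tag{7}$$
This proves the lower bound.

**Part 2.** Each of the three methods has $\Delta_t=-\alpha A_tg_t$, where $A_t$ is $\mathcal F_{t-1}$-measurable and $c\le A_t\le C$ until exit. For AdaShift, the upper bound on $A_t$ follows from (R1). A run therefore leaves $D$ within $C/\alpha$ steps, which gives the upper bound on $\tau$.

On the annulus above, with $\Psi=f$ and a small fixed $\kappa$,
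$$\mathbb E\big[e^{\kappa(f(x_t)-f(x_{t-1}))/\alpha}\mid\mathcal F_{t-1}\big]\le1-c\kappa+C\kappa^2+C\kappa\alpha\le1 .$$
Hence (7) holds with $\Phi=\kappa f$ and with $\alpha$ in place of $\sqrt\alpha$. ∎

### C.2 Proof of Theorem 3.2

Shrink $D^+$ so that coherence, spanning and stability all hold on $\mathcal K$. By spanning and compactness, any straight segment in $D^+$ is a controlled path whose cost is at most $C$ times its length.

**Lower bound.** Let $V(x)$ be the infimal cost of reaching $x$ from $x^*$ within $D^+$. Then $V$ is Lipschitz, $V(x^*)=0$, and $\min_{\partial D}V=V(D)$. Appending a short arc of $v_i$ or $b$ to a path shows that, almost everywhere,
$$\langle\nabla V,v_i\rangle\le q_i,\qquad\langle\nabla V,b\rangle\le0 .$$
The mollification $V_r$ at radius $r$ satisfies these inequalities on $\overline D$ up to $O(r)$.

Fix small $\eta,\varrho>0$, and set
$$\Phi=(1-\eta)V_r+\kappa\Psi .$$
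Choose $\kappa>0$ small in terms of $\eta$. Then choose $r$ small in terms of $\eta$, $\kappa$ and $\varrho$. On $\overline D\setminus B(x^*,\varrho)$ we obtain $\langle\nabla\Phi,v_i\rangle<q_i$ and $\langle\nabla\Phi,b\rangle<0$.

By condition (b) and Lemma B.3, inequality (7) holds with $D_0=D$. The difference of the values of $\Phi$ in its exponent is at least $(1-\eta)V(D)-O(\kappa+r+\varrho)$. This is arbitrarily close to $V(D)$.

**Upper bound.** Fix $\eta>0$. Extend a nearly optimal path by a short segment, so that it ends outside $\overline D$ and costs at most $V(D)+\eta$.

Divide $[0,1]$ into short intervals. On each interval, follow $b,v_1,\dots,v_n$ in turn, for durations equal to the integrals of the corresponding controls. By Gronwall's inequality, the resulting path converges uniformly to the original one as the division is refined, and it has the same cost. We thus obtain a finite sequence of arcs that stays in $D^+$ and ends outside $\overline D$. This remains true for all starting points in some ball $B(x^*,\varrho)$.

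The algorithm can follow each arc with error $o(1)$:

- A drift arc takes $O(1/\alpha)$ steps and is followed with probability tending to one, by Lemma B.2.
- An arc of $v_i$ of duration $t$ is followed by drawing sample $i$ for $\lceil t/\sqrt\alpha\rceil$ steps. The first $k_*+O(1)$ steps move $o(1)$, and Lemma A.2 controls the others. This has probability at least $p_ie^{-q_it/\sqrt\alpha}$.

Outside $B(x^*,\varrho/2)$, the function $\Psi$ decreases along the drift at a rate bounded away from zero. So, from any point of $D$ and within bounded time, the drift either reaches this ball or moves a fixed positive distance outside $D$. By Lemma B.2, the algorithm follows it with probability at least $1/2$.

It follows that, from any time before $\tau$, exit occurs within $C/\alpha$ steps with conditional probability at least $e^{-(V(D)+2\eta)/\sqrt\alpha}$. Repeating over successive blocks gives $\mathbb P(\sqrt\alpha\log\tau>V(D)+3\eta)\to0$. ∎

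## Appendix D. Proof of Theorem 4.1

Every step now has length at most $C\alpha/\epsilon=o(1)$. Since the update is asynchronous,
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=-\alpha f'(x_{t-1})/h_{t-1}.\tag{8}$$

**Crossing a short interval.** By compactness, there is $c>0$ with the following property for all small $\delta$. On every interval of length $3\delta$ that meets $I$, one sample has $f_i'\le-c$ throughout, and another has $f_i'\ge c$ throughout. In particular, $r_\pm$ are bounded on $I$.

Force one of these two samples, starting from any state, and suppose that the path stays in the interval for $M$ steps. It moves monotonically, so $\sum|\Delta_t|\le3\delta$. This gives $\sum1/h_{t-1}\le C\delta/\alpha$. By (2), it also gives $\sum|e_t|\le C$, and hence $\sum h_{t-1}\le C+M\epsilon$. Cauchy–Schwarz yields
$$M^2\le(C+M\epsilon)\,C\delta/\alpha,\qquad\text{so}\qquad M\le C\sqrt{\delta/\alpha}\tag{9}$$
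for small $\alpha$. The constant $C$ does not depend on $\delta$.

**An embedded walk.** Fix a grid $y_0<\dots<y_m$ of mesh at most $\delta$ that contains $x_0$ and the endpoints of $I$. Give the path the label of its starting point. Change the label from $k$ to $k\pm1$ when the path first reaches or passes $y_{k\pm1}$.

On arrival at label $k$, let $P_k^\pm$ be the conditional probabilities of the two possible next labels. All bounds below are uniform in the past.

By (9), each possible transition has probability at least $e^{-C\sqrt\delta/\sqrt\alpha}$. For interior labels, (9) also bounds the expected holding time by $e^{C\sqrt\delta/\sqrt\alpha}$. For the labels $0$ and $m$, equation (8) gives an inward drift of at least $c\alpha$. Optional stopping then bounds the expected holding time by $C/\alpha$.

Call an interior label $k$ *good* if $[y_{k-1},y_{k+1}]$ contains none of the zeros listed in the theorem. The number of other labels is bounded independently of $\delta$.

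For a good label, a slight enlargement $\mathcal K$ of this interval is regular and coherent. The arrival time is settled. This is clear at time zero. At later arrivals, the path has just crossed an adjacent cell inside $\mathcal K$. By the argument of Lemma A.1, all but the first few steps of this crossing have length $O(\sqrt\alpha)$. The crossing therefore lasts at least $c/\sqrt\alpha\gg L^2$ steps, where $c$ may depend on the grid.

Suppose that $f'>0$ on the interval of a good label. By (8), $x_t$ is a supermartingale there, so $P_k^-$ is bounded below by a positive constant. We claim that
$$P_k^+=\exp\Big(-\frac{\int_{y_k}^{y_{k+1}}r_+\,dx+o(1)}{\sqrt\alpha}\Big).\tag{10}$$

For the upper bound, apply Lemma B.3 with $0<\Phi'<r_+$ and $\Phi'$ uniformly close to $r_+$. This $\Phi$ is admissible by condition (b), because $|v_i|=\sqrt{\mu|f_i'|/|f_i''|}$.

For the lower bound, divide $[y_k,y_{k+1}]$ into short pieces. On each piece, force a sample that attains $r_+$ at the left endpoint. Lemma A.2 gives the number of steps needed, and refining the division gives (10). The case $f'<0$ is symmetric.

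Thus, for two consecutive good labels,
$$\sqrt\alpha\,\log\big(P_k^+/P_{k+1}^-\big)=U(y_k)-U(y_{k+1})+o(1).\tag{11}$$
For each of the boundedly many other pairs, (11) holds with an additional error $O(\sqrt\delta)$.

**Counting visits.** Let $n_k$ be the expected number of arrivals at label $k$ before time $T$, including the initial label. The holding-time bounds give
$$\sum_kn_k\le T\le e^{C\sqrt\delta/\sqrt\alpha}\sum_kn_k .$$
The numbers of transitions $k\to k+1$ and $k+1\to k$ that follow these arrivals differ by at most one. Hence
$$|n_k\bar P_k^+-n_{k+1}\bar P_{k+1}^-|\le1,$$
where the bars denote averages of the conditional probabilities. These averages also satisfy (11).

Let $k^*$ maximize $n_k$. Iterating outward from $k^*$ gives, for small $\delta$,
$$n_k=n_{k^*}\exp\Big(-\frac{U(y_k)-U(y_{k^*})+O(\sqrt\delta)+o(1)}{\sqrt\alpha}\Big)+O\big(e^{(\max_IU+1)/\sqrt\alpha}\big).$$
The lower bound on $T$ makes the last term negligible. The maximality of $n_{k^*}$ then forces $U(y_{k^*})=O(\sqrt\delta)$. Therefore
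$$\sqrt\alpha\,\log(n_k/T)=-U(y_k)+O(\sqrt\delta)+o(1).$$

The expected time spent in $J$ is at least $n_k$ for each grid point $y_k\in J$. It is at most $e^{C\sqrt\delta/\sqrt\alpha}$ times the sum of $n_k$ over the grid points within $2\delta$ of $J$. Let $\alpha\to0$ and then $\delta\to0$ to obtain the stated limit.

Finally, $U'$ has the sign of $f'$ outside a finite set, so $U$ is positive at both endpoints of $I$. The path can be outside $I$ only while its label is $0$ or $m$. The same upper bound therefore shows that the expected fraction of time outside any neighborhood of $\arg\min_IU$ tends to zero. ∎
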